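\documentclass[journal,a4paper,12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On Near-controllability of Homogeneous Discrete-time Bilinear Systems
with Commuting Matrices and Arbitrary Spectrum: A Convex Hull Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes near-controllability of the system
$x(k+1)=(I+u(k)B)x(k)$ for every real matrix $B$, removing the assumption of
real eigenvalues from a theorem of Tie. The result follows from a necessary
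and sufficient criterion for homogeneous discrete-time bilinear systems with
commuting matrices, any number of inputs, and any input set with nonempty
interior. For the first system, the criterion reduces to explicit
inequalities when $B$ has one pair of nonreal eigenvalues, while in each
dimension $n\geq4$ the nearly controllable matrices are shown not to form a
semialgebraic set. Furthermore, if that system is nearly controllable and
$n\geq2$, a bounded number of steps suffices exactly when the spectrum is
real, and the least such number is $n+\max\{1,r\}$, where $r$ counts the
two-dimensional Jordan blocks. Three examples illustrate the results.
\end{abstract}

\section{Introduction}

Bilinear systems describe processes in which the control acts by multiplying
the state, and they are a basic testing ground for nonlinear controllability
\cite{Elliott}. In discrete time, a homogeneous bilinear system has the form
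\begin{equation}
x(k+1)=M(u(k))x(k),\qquad M(u)=A+\sum_{i=1}^{p}u_iB_i, \label{gen}
\end{equation}
where $x(k)\in\R^n$, $A,B_i\in\R^{n\times n}$, and $u(k)\in U\subseteq\R^p$.
Rank conditions detect whether reachable sets have interior points \cite{JS}.
They do not settle global questions, because the transition matrices form only
a semigroup. This difficulty is already present in
\begin{equation}
x(k+1)=(I+u(k)B)x(k),\qquad u(k)\in\R. \label{sys}
\end{equation}
For $n>2$ the matrix $B$ has a proper nonzero invariant subspace, so
\eqref{sys} is uncontrollable. Tie, Cai, and Lin \cite{TCL} discovered that the
failure may be confined to a negligible set of states, which led to the
following notion. \textit{A system is nearly controllable if there are
Lebesgue null sets $\mathcal E,\mathcal F\subset\R^n$ such that every
$\xi\notin\mathcal E$ can be steered to every $\eta\notin\mathcal F$ in a
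finite positive number of steps.}

It was proved in \cite{TCL} that \eqref{sys} is nearly controllable when the
eigenvalues of $B$ are real, nonzero, and distinct. The systems $M(u)=A+uI$
were studied in \cite{TC}, and two-dimensional multi-input systems in
\cite{Tie2d}. Our starting point is the main theorem of Tie
\cite[Theorem 2]{Tie}: \textit{if all eigenvalues of $B$ are real, then
\eqref{sys} is nearly controllable exactly when $B$ is nonsingular and cyclic
and its Jordan blocks have dimension at most two.} Its proof uses root loci
that start on the real axis, and the case of nonreal eigenvalues is left open
in \cite[Remark 7]{Tie}. For a three-dimensional class with nonreal
eigenvalues, \cite{Tie3d} obtained sufficient conditions that are almost
necessary. For an $n$-dimensional class, \cite{TieTime} showed that at least
$n+1$ steps are needed and linked the attainment of this bound to the presence
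of at most one two-dimensional Jordan block. More recently, Zhao and Tie
\cite{ZT1,ZT2} have developed Lie-algebraic tests in continuous time. To our
knowledge, no necessary and sufficient criterion has been given for
\eqref{sys} with an arbitrary matrix $B$.

In this paper, we give such a criterion (Theorem \ref{main}). Besides a
condition on the Jordan form, it requires that the origin be interior to the
convex hull of a logarithmic curve determined by the eigenvalues. We deduce it
from a criterion for all systems \eqref{gen} whose matrices commute and whose
input set has nonempty interior (Theorem \ref{comm}). For \eqref{sys}, we then
turn the convex hull condition into elementary inequalities when there is one
nonreal pair (Theorem \ref{onepair}), and prove that for $n\geq4$ no finite
combination of polynomial equations and inequalities describes all nearly
controllable $B$ (Theorem \ref{nonalg}). Finally, we determine the minimum
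uniform steering time of a nearly controllable system \eqref{sys}
(Theorem \ref{time}) and, for simple eigenvalues, the minimum time between two
cyclic vectors up to an additive constant (Theorem \ref{gauge}).

\section{A Convex Hull Approach to Near-controllability}

In this section, $A,B_1,\ldots,B_p$ commute pairwise and $U$ has nonempty
interior. The plan is to identify states with matrices and take logarithms, so
that concatenating inputs becomes adding vectors.

Let $\cA$ be the real algebra generated by $I,A,B_1,\ldots,B_p$, and let $G$ be
the group of nonsingular matrices in $\cA$. Put
$U^*=\{u\in U:\det M(u)\neq0\}$, and let $S\subseteq G$ consist of the nonempty
finite products of the matrices $M(u)$, $u\in U^*$. A vector $\xi$ is
\textit{cyclic} if $\cA\xi=\R^n$. We denote the set of cyclic vectors by
$\Omega$.

By the Jordan--Chevalley decomposition, $\cA=\mathcal D\oplus\mathcal N$, where
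$\mathcal D$ is the subalgebra of matrices diagonalizable over $\C$ and
$\mathcal N$ is the ideal of nilpotent matrices. The joint eigenvalues, one
from each conjugate pair, are algebra homomorphisms
$\pi_1,\ldots,\pi_m:\cA\to\R$ and $\pi_{m+1},\ldots,\pi_d:\cA\to\C$. They vanish
on $\mathcal N$ and identify $\mathcal D$ with $\R^m\times\C^{d-m}$. For $g\in G$
with $\mathcal D$-component $g_s$, define
\begin{align*}
\Lambda(g)&=\bigl(\log|\pi_1(g)|,\ldots,\log|\pi_d(g)|;\ \log(g_s^{-1}g)\bigr)
\in V:=\R^d\times\mathcal N,\\
\sigma(g)&=(\sgn\pi_1(g),\ldots,\sgn\pi_m(g))\in\{\pm1\}^m .
\end{align*}
The logarithm of the unipotent matrix $g_s^{-1}g$ is a finite series. Both maps
are surjective homomorphisms, and preimages of compact sets under $\Lambda$ are
compact. Every $g\in\ker\sigma$ equals $e^Y$, where $Y\in\cA$ has
$\mathcal N$-component $\log(g_s^{-1}g)$ and $\pi_j(Y)$ is the principal
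logarithm of $\pi_j(g)$. This $Y$ stays bounded when $\Lambda(g)$ does.

The first lemma uses a standard identification, which also appears in the
study of hypercyclic tuples of matrices \cite{Shkarin}.

\begin{lemma}\label{group}
System \eqref{gen} is nearly controllable if and only if
$\Omega\neq\varnothing$ and $S=G$. In that case $\R^n\setminus\Omega$ is null,
and every $\xi\in\Omega$ can be steered to every $\eta\in\Omega$.
\end{lemma}

\begin{IEEEproof}
Let $\xi\in\Omega$. If $X\in\cA$ and $X\xi=0$, then $X\R^n=\cA X\xi=0$. Thus
$X\mapsto X\xi$ is a linear isomorphism from $\cA$ onto $\R^n$. The vector $X\xi$
is cyclic exactly when $\cA X=\cA$, so $\Omega=G\xi$. Its complement is null
because the determinant is a nonzero polynomial on $\cA$. This proves
sufficiency and the last assertion.

Conversely, let the system be nearly controllable and take
$\xi\notin\mathcal E$. The subspace $\cA\xi$ has full measure, so $\xi\in\Omega$.
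By the isomorphism above, $G\setminus S$ is null in $\cA$. For any $g\in G$, the
map $h\mapsto gh^{-1}$ is a diffeomorphism of $G$. Hence almost every $h$
satisfies both $h\in S$ and $gh^{-1}\in S$, which gives $g\in S$.
\end{IEEEproof}

If $U^*\neq\varnothing$, then $U^*$ has interior points. In this case fix any
$\bar u\in U^*$, put $C_i=M(\bar u)^{-1}B_i$, and let $W\subseteq\cA$ be the
span of the monomials of positive degree in $C_1,\ldots,C_p$. The next lemma is
the usual accessibility argument (cf.\ \cite{JS}) in this setting.

\begin{lemma}\label{access}
If $W=\cA$, then for some $l$ the products of $l$ factors $M(u)$, $u\in U^*$,
fill a nonempty open subset of $G$. If $W\neq\cA$, then $S$ is null in $\cA$.
\end{lemma}

\begin{IEEEproof}
For a linear functional $\ell$ on $\cA$, the functions
$u\mapsto\ell(M(u)^{-1}B_i)$ are rational. They vanish on a nonempty open set
if and only if they vanish identically. By the expansion
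\[
M(\bar u+v)^{-1}B_i=\sum_{k\geq0}(-v_1C_1-\cdots-v_pC_p)^kC_i,
\]
this happens for all $i$ if and only if $\ell$ vanishes on $W$. Therefore the
matrices $M(u)^{-1}B_i$ always lie in $W$, and they span $W$ as $u$ ranges over
the interior of $U^*$.

The partial derivatives of $\Phi_l=M(u(0))\cdots M(u(l-1))$ are
$\Phi_lM(u(k))^{-1}B_i$. If $W=\cA$, some $\Phi_l$ is thus a submersion at an
interior point of $(U^*)^l$. Otherwise no $\Phi_l$ is a submersion at any point
where its value is nonsingular, and $S$ is null by Sard's theorem.
\end{IEEEproof}

The passage from $S$ to $G$ rests on a classical principle for subsemigroups of
Lie groups that lie in no half-space; see Lawson \cite{Lawson} and also
\cite{AV}. We prove the case we need constructively, adapting the extraction of
high roots of a transition matrix used in \cite{Tie}.

\begin{lemma}\label{half}
Suppose that $S$ has an interior point, that $\sigma(S)=\{\pm1\}^m$, and that
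$0$ is interior to the convex hull of $\{\Lambda(M(u)):u\in U^*\}$ in $V$. Then
$S=G$.
\end{lemma}

\begin{IEEEproof}
Let $T\in G$. Choose $T_0\in S$ with $\sigma(T_0)=\sigma(T)$, and write
$T=T_0e^Y$. Let $g$ be an interior point of $S$. There are finitely many
$v^{(i)}\in U^*$ and $t_i\geq0$ with
\begin{equation}
\Lambda(g)+\sum_it_i\Lambda(M(v^{(i)}))=0. \label{balance}
\end{equation}
For positive integers $q$, put
$h_q=g^q\prod_iM(v^{(i)})^{\lfloor qt_i\rfloor}$. By \eqref{balance}, the
sequence $\Lambda(h_q)$ is bounded. Since $h_q^2\in\ker\sigma$, we have
$h_q^2=e^{Y_q}$ with $Y_q$ bounded. Then
\begin{equation}
T=T_0\,g_q^{2q}\prod_iM(v^{(i)})^{2\lfloor qt_i\rfloor},\qquad
g_q:=g\exp\Bigl(\frac{Y-Y_q}{2q}\Bigr). \label{factor}
\end{equation}
As $g_q\to g$, we have $g_q\in S$ for large $q$. Hence $T\in S$.
\end{IEEEproof}

\begin{theorem}\label{comm}
Let $A,B_1,\ldots,B_p$ commute pairwise and let $U$ have nonempty interior.
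System \eqref{gen} is nearly controllable if and only if
\begin{itemize}
\item[(i)] $U^*\neq\varnothing$ and, for some $\xi$, the vectors
$C_1^{k_1}\cdots C_p^{k_p}\xi$ with $k_i\geq0$ and $1\leq k_1+\cdots+k_p\leq n$
span $\R^n$;
\item[(ii)] the sign vectors $\sigma(M(u))$, $u\in U^*$, generate the group
$\{\pm1\}^m$;
\item[(iii)] $0$ is interior to the convex hull of
$\{\Lambda(M(u)):u\in U^*\}$ in $V$.
\end{itemize}
If $U=\R^p$, then (ii) follows from (i).
\end{theorem}

\begin{IEEEproof}
Let $E_k$ be the span of the monomials in the $C_i$ of degrees $1,\ldots,k$
applied to $\xi$, with $E_0=\{0\}$. Since $E_{k+1}=E_1+\sum_iC_iE_k$, this chain
is constant after its first repetition, and so $E_n=W\xi$. By the isomorphism in
Lemma \ref{group}, (i) says exactly that $U^*\neq\varnothing$,
$\Omega\neq\varnothing$, and $W=\cA$. Also, (ii) says that
$\sigma(S)=\{\pm1\}^m$, since this group is finite. Sufficiency now follows from
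Lemmas \ref{group}--\ref{half}.

If the system is nearly controllable, then $\Omega\neq\varnothing$ and $S=G$.
This gives (ii) and, by Lemma \ref{access}, (i). If (iii) failed, some nonzero
linear functional on $V$ would be nonnegative on every $\Lambda(M(u))$, hence on
$\Lambda(S)=V$, which is impossible.

Finally, let $U=\R^p$ and assume (i). For $j\leq m$,
\[
\pi_j(M(\bar u+v))=\pi_j(M(\bar u))(1+\alpha_j\cdot v),\qquad
\alpha_j=(\pi_j(C_1),\ldots,\pi_j(C_p)).
\]
Because $W=\cA$, the vector $\alpha_j$ determines $\pi_j$. So the $\alpha_j$ are
nonzero and distinct, and $1+\alpha_j\cdot v=0$ defines $m$ distinct
hyperplanes. Near a point lying only on the $j$th one, choose two inputs in the
dense set $U^*$ on opposite sides of it. Their sign vectors differ in the $j$th
entry alone. This proves (ii).
\end{IEEEproof}

We now turn to \eqref{sys}. Let $\lambda_1,\ldots,\lambda_m$ be the distinct real
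eigenvalues of $B$, and $\lambda_{m+1},\ldots,\lambda_d$ the distinct eigenvalues
with positive imaginary part. Consider the curve
\[
\gamma(u)=(\log|1+u\lambda_1|,\ldots,\log|1+u\lambda_d|),
\]
defined for the real $u$ at which all entries are finite, and the condition
\begin{equation}
0\text{ is an interior point of the convex hull of the curve }\gamma
\text{ in }\R^d. \tag{C}
\end{equation}
Equivalently, $c\cdot\gamma$ takes a negative value for every nonzero
$c\in\R^d$.

\begin{theorem}\label{main}
Let $B$ be any real $n\times n$ matrix. System \eqref{sys} is nearly
controllable if and only if (C) holds and
\begin{itemize}
\item[(J)] $B$ is nonsingular and cyclic, its real eigenvalues have algebraic
multiplicity at most two, and its nonreal eigenvalues are simple.
\end{itemize}
It is then controllable on
$\Omega=\{\xi:\det[\xi\ B\xi\ \cdots\ B^{n-1}\xi]\neq0\}$.
\end{theorem}

\begin{IEEEproof}
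Apply Theorem \ref{comm} with $\bar u=0$. Condition (i) asks that
$B\xi,\ldots,B^n\xi$ be independent for some $\xi$, that is, that $B$ be
nonsingular and cyclic. Assume this. Only (iii) remains to be examined.

Let $n_j$ be the multiplicity of $\lambda_j$, and let $\mathbb K_j=\R$ for
$j\leq m$ and $\mathbb K_j=\C$ otherwise. The map
$P(B)\mapsto(P(\lambda_j+z))_j$ identifies $\cA$ with
$\prod_j\mathbb K_j[z]/(z^{n_j})$. The $j$th component of $I+uB$ is
\[
(1+u\lambda_j)(1+w_jz),\qquad w_j=\frac{u}{1+u\lambda_j}.
\]
Expanding $\log(1+w_jz)$, we find that (iii) holds if and only if
\begin{equation}
f(u)=c\cdot\gamma(u)+\sum_{j=1}^d\sum_{k=1}^{n_j-1}\re(b_{jk}w_j^k) \label{func}
\end{equation}
takes a negative value whenever the coefficients $c\in\R^d$,
$b_{jk}\in\mathbb K_j$ are not all zero.

Suppose that (iii) holds. Taking all $b_{jk}=0$ gives (C). A real eigenvalue
with $n_j\geq3$ would allow $f=w_j^2\geq0$. A nonreal eigenvalue with
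$n_j\geq2$ would allow
\[
f=-\im w_j=\frac{u^2\im\lambda_j}{|1+u\lambda_j|^2}\geq0.
\]
Hence (J) holds.

Conversely, assume (J) and (C), and let $f\geq0$. The double sum in
\eqref{func} contains only terms $b_{j1}w_j$ with $\lambda_j$ real. At
$u=-1/\lambda_j$ the function $w_j$ has a simple pole, whereas all other terms
grow at most logarithmically. If $b_{j1}\neq0$, then $f\to-\infty$ on one side of
the pole. So all $b_{j1}$ vanish, and (C) gives $c=0$. Thus (iii) holds. The
last assertion follows from Lemma \ref{group}.
\end{IEEEproof}

For nonsingular cyclic $B$, the matrices $B,\ldots,B^n$ form a basis of $\cA$.
Each $X\in\cA$ therefore has a unique real polynomial $L_X$, depending
affinely on $X$, with
\begin{equation}
\deg L_X\leq n,\qquad L_X(0)=1,\qquad L_X(B)=X. \label{interp}
\end{equation}
Together with \eqref{factor}, this yields the inputs for a nearly controllable
system \eqref{sys}.

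\begin{algorithm}\label{alg}
Computation of inputs steering $\xi\in\Omega$ to $\eta\in\Omega$:
\end{algorithm}
\begin{enumerate}
\item Solve $T\xi=\eta$ for $T\in\cA$. Choose $T_0\in S$ with
$\sigma(T_0)=\sigma(T)$, using inputs on either side of the points
$-1/\lambda_j$, $j\leq m$. Write $T=T_0e^Y$.
\item Put $g=\prod_{k=1}^n(I+kB)$ and solve \eqref{balance}.
\item Increase $q$ until $L_{g_q}$ has only real zeros. This happens because
$L_{g_q}\to L_g$ and $L_g$ has $n$ simple real zeros.
\item Factor $L_{g_q}(s)=\prod_k(1+u_ks)$ and read the inputs from
\eqref{factor}.
\end{enumerate}

\begin{remark}\label{open}
Condition (C) makes sense for any tuple in $\C^d$. If it holds, then $0$ is
interior to the convex hull of finitely many points $\gamma(u)$. Hence (C) has a
finite certificate and is preserved by small perturbations of the tuple.
\end{remark}

\begin{remark}
Theorem \ref{main} also extends the near-controllability index of \cite{Tie} to
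every $B$. Put $h_j=2$ if $\lambda_j$ is nonreal or has a Jordan block of
dimension at least two, and $h_j=1$ otherwise. The largest dimension of an
invariant subspace on which \eqref{sys} is nearly controllable is the maximum of
$\sum_{j\in\mathcal J}h_j$ over the sets $\mathcal J$ for which
$(\lambda_j)_{j\in\mathcal J}$ satisfies (C), the empty set being allowed.
Indeed, the characteristic polynomials of the cyclic restrictions of $B$ are
exactly the monic real divisors of its minimal polynomial.
\end{remark}

\section{Algebraic Criteria and Minimum Steering Time}

This section concerns system \eqref{sys}. We first compare (C) with a condition
on distances in the plane.

\begin{lemma}\label{dist}
Let $\lambda_0=0,\lambda_1,\ldots,\lambda_d$ be distinct points of the closed
upper half-plane. Then (C) implies
\begin{itemize}
\item[(D)] for each $j\in\{0,\ldots,d\}$ there is $t\in\R$ such that
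$|t-\lambda_j|<|t-\lambda_k|$ for all $k\in\{0,\ldots,d\}\setminus\{j\}$.
\end{itemize}
If at most one $\lambda_j$ is nonreal, then (D) implies (C).
\end{lemma}

\begin{IEEEproof}
For $u=-1/t$ we have $|1+u\lambda_k|=|t-\lambda_k|/|t|$, and $\gamma(0)=0$. Thus
(C) fails if and only if there are real $c_0,\ldots,c_d$, not all zero, with
\begin{equation}
\sum_{k=0}^dc_k=0,\qquad \prod_{k=0}^d|t-\lambda_k|^{c_k}\geq1
\quad\text{for all }t\in\R\setminus\{\lambda_0,\ldots,\lambda_d\}. \label{obst}
\end{equation}
Suppose that (D) fails for the index $j$. The map
$t\mapsto(|t-\lambda_j|^2-|t-\lambda_k|^2)_{k\neq j}$ is affine, and its image
misses the open negative orthant. Separating these two convex sets gives
weights $a_k\geq0$ with sum one for which
\[
|t-\lambda_j|^2\geq\sum_{k\neq j}a_k|t-\lambda_k|^2
\geq\prod_{k\neq j}|t-\lambda_k|^{2a_k}.
\]
The second step is the arithmetic--geometric mean inequality. So \eqref{obst}
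holds with $c_j=1$ and $c_k=-a_k$, and (C) fails.

Now let at most one point be nonreal, and assume both (D) and \eqref{obst}.
Letting $t\to\lambda_k$ shows that $c_k\leq0$ for every real $\lambda_k$. Since
the $c_k$ sum to zero and do not all vanish, there must be a nonreal point, say
$\lambda_d$. The product in \eqref{obst} then equals
\[
\prod_{k<d}\left(\frac{|t-\lambda_d|}{|t-\lambda_k|}\right)^{|c_k|}.
\]
This is less than one at the point $t$ that (D) provides for $j=d$, a
contradiction.
\end{IEEEproof}

For real $\lambda_j$, the requirement in (D) is met by $t=\lambda_j$. Hence (C)
is automatic for a nonsingular matrix with real spectrum, and Theorem
\ref{main} contains \cite[Theorem 2]{Tie}. By Remark \ref{open}, giving small
imaginary parts to distinct nonzero real numbers produces nearly controllable
systems with any number of nonreal pairs. For one pair the answer is explicit
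in every dimension.

\begin{theorem}\label{onepair}
Let $\alpha\pm i\beta$, $\beta>0$, be the only nonreal eigenvalues of $B$. Let
$\tau_0<\cdots<\tau_e$ list the set consisting of $0$ and the real eigenvalues.
Then \eqref{sys} is nearly controllable if and only if (J) holds and
\begin{equation}
\alpha<\tau_0,\quad\text{or}\quad\alpha>\tau_e,\quad\text{or}\quad
\beta^2<(\alpha-\tau_{k-1})(\tau_k-\alpha)\ \text{ for some }1\leq k\leq e.
\label{discs}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Assume (J). By Theorem \ref{main} and Lemma \ref{dist}, the system is nearly
controllable if and only if
\[
\phi(t)=(t-\alpha)^2+\beta^2-\min_k(t-\tau_k)^2
\]
takes a negative value. This function is continuous and piecewise affine, with
successive slopes $2(\tau_k-\alpha)$ and breakpoints $(\tau_{k-1}+\tau_k)/2$. It
is unbounded below exactly when $\alpha\notin[\tau_0,\tau_e]$. Otherwise, either
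$e=0$ and $\phi\equiv\beta^2$, or the minimum is attained at a breakpoint, where
$\phi=\beta^2-(\alpha-\tau_{k-1})(\tau_k-\alpha)$.
\end{IEEEproof}

Recall that a set is \textit{semialgebraic} if it is a finite Boolean
combination of sets defined by polynomial equations and inequalities. By the
Tarski--Seidenberg theorem \cite{BCR}, the results above show that the nearly
controllable matrices form a semialgebraic set for $n\leq3$. In all higher
dimensions a transcendental condition is unavoidable.

\begin{theorem}\label{nonalg}
For each $n\geq4$, the set of $B\in\R^{n\times n}$ for which \eqref{sys} is
nearly controllable is not semialgebraic.
\end{theorem}

The proof is given in the Appendix. We next consider the number of steps. Call
$N$ a \textit{horizon} if the definition of near-controllability can be met
with at most $N$ steps for all pairs $\xi,\eta$. Let $\mathcal P_N$ be the set of
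real polynomials $P$ with $\deg P\leq N$, $P(0)=1$, and only real zeros. The
products of at most $N$ factors $I+uB$ are exactly the matrices $P(B)$,
$P\in\mathcal P_N$.

\begin{theorem}\label{time}
Let $n\geq2$ and let \eqref{sys} be nearly controllable. If $B$ has a nonreal
eigenvalue, there is no finite horizon. If the spectrum is real and $B$ has $r$
Jordan blocks of dimension two, the least horizon is
\[
n+\max\{1,r\},
\]
and this many steps take any $\xi\in\Omega$ to any $\eta\in\R^n$.
\end{theorem}

\begin{IEEEproof}
The lower bounds are proved in the Appendix. For the upper bound, let the
spectrum be real. Let $\chi$ be the characteristic polynomial,
$\nu_1<\cdots<\nu_r$ its double zeros, and $\omega(s)=s\chi(s)$. Take $X\in\cA$
with $X\xi=\eta$, and put $L=L_X$.

Choose signs $\delta_i=\pm1$ with $\delta_i\omega''(\nu_i)L(\nu_i)\leq0$. Let
$\psi$ be a real polynomial with $\sgn\psi(\nu_i)=\delta_i$ that has one simple
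zero in each interval $(\nu_i,\nu_{i+1})$ with $\delta_i\neq\delta_{i+1}$, has no
other zeros, and has no zero in common with $\omega$. For $r=0$ take $\psi=1$.
For $K>0$, the polynomial
\[
P_K=L+K\omega\psi
\]
satisfies $P_K(0)=1$, $P_K(B)=X$, and
$\deg P_K=\deg(\omega\psi)\leq n+\max\{1,r\}$.

Center small disjoint closed discs at the zeros of $\omega\psi$, all of which
are real. For large $K$, Rouch\'e's theorem puts two zeros of $P_K$ in the disc
at each $\nu_i$ and one in each other disc. A zero that is alone in its disc is
real, by conjugation symmetry. At the real boundary points of the disc at
$\nu_i$, the sign of $P_K$ is that of $\delta_i\omega''(\nu_i)$ for large $K$,
while $P_K(\nu_i)=L(\nu_i)$ is zero or has the opposite sign. So one zero in
this disc is real, and hence both are. Thus
$P_K\in\mathcal P_{n+\max\{1,r\}}$.
\end{IEEEproof}

\begin{remark}
The construction above is a root locus argument in the spirit of
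\cite{Tie,TieTime}. The value $n+1$ for $r\leq1$ corresponds to the result of
\cite{TieTime}. The contribution of Theorem \ref{time} is the exact value for
$r\geq2$ and the nonreal case.
\end{remark}

When there is no finite horizon, one can still ask how the time depends on the
two states. Under (C), the convex hull of $\gamma$ has the finite gauge
\[
\rho(y)=\inf\Bigl\{\sum_kt_k:\ y=\sum_kt_k\gamma(u_k),\ t_k\geq0\Bigr\},
\qquad y\in\R^d,
\]
where all sums are finite. The following result is proved in the Appendix.

\begin{theorem}\label{gauge}
Let \eqref{sys} be nearly controllable and let all eigenvalues of $B$ be simple.
There is a constant $\kappa$, depending only on $B$, such that for all
$\xi,\eta\in\Omega$ the least number $l$ of steps from $\xi$ to $\eta$ satisfies
\[
\rho(y)\leq l\leq\rho(y)+\kappa,\qquad y=(\log|\eta_j/\xi_j|)_{j=1}^d.
\]
Here $\xi_j,\eta_j$ are the coordinates belonging to $\lambda_j$ in a complex
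eigenbasis of $B$.
\end{theorem}

\section{Examples}

\begin{example}
Let $n=3$ and let $B$ have eigenvalues $1$ and $\alpha\pm i\beta$, $\beta>0$. By
Theorem \ref{onepair}, system \eqref{sys} is nearly controllable exactly when
$\alpha<0$, $\alpha>1$, or $\beta^2<\alpha(1-\alpha)$.

Now let $n=4$, with eigenvalues $\pm1\pm i\beta$. If $c\neq0$ and
$c\cdot\gamma\geq0$, differentiation at $u=0$ gives $c_1=c_2$, and $u\to\infty$
gives $c_1>0$. Since
\[
2(\gamma_1+\gamma_2)=\log\bigl(1+2(\beta^2-1)u^2+(1+\beta^2)^2u^4\bigr),
\]
the system is nearly controllable exactly when $\beta<1$. Condition (D) holds
for every $\beta>0$, so it cannot replace (C) when there are two nonreal pairs.
\end{example}

\begin{example}
In Jordan coordinates, \cite[Example 13]{Tie} has the data
\[
B=\begin{bmatrix}2&1&0\\0&2&0\\0&0&-2\end{bmatrix},\qquad
\xi=\begin{bmatrix}0\\1\\-1\end{bmatrix},\qquad
\eta=\begin{bmatrix}6\\9\\12\end{bmatrix},
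\]
and the transfer there takes $29$ steps. By Theorem \ref{time}, four suffice.
Taking $\psi=-1$ and $K=2$ gives
\[
P(s)=(s+1)^2+\tfrac{13}{32}s(s-2)^2-2s(s-2)^2(s+2).
\]
Then $P(0)=1$, $P(2)=9$, $P'(2)=6$, and $P(-2)=-12$, so $P(B)\xi=\eta$. The
signs of $P$ at $-2,0,1,2,3$ alternate. Its four zeros are therefore real, and
their negative reciprocals are the required inputs.
\end{example}

\begin{example}
The bound of two on Jordan blocks does not extend to all commuting systems. Let
$J$ be the nilpotent $3\times3$ Jordan block, and take $A=J$, $B_1=I+J^2$, and
$U=\R$, so that $B_1^{-1}A=J$. For $\bar u=1$, the matrix $C_1=(I+J)^{-1}$ is
nonsingular and cyclic, so (i) holds. A linear functional of $\Lambda(M(u))$ has
the form
\[
c_1\log|u|+\frac{c_2}{u}+c_3\Bigl(1-\frac1{2u^2}\Bigr).
\]
Suppose that it is nonnegative. Averaging over $\pm u$ for $u=1,\frac12,2$ gives
$c_3\geq0$, $-c_1\log2-c_3\geq0$, and $c_1\log2+\frac78c_3\geq0$. Hence
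$c_3=c_1=0$, and then $c_2=0$. By Theorem \ref{comm}, the system is nearly
controllable.
\end{example}

\section{Conclusions}

Near-controllability has been characterized for homogeneous discrete-time
bilinear systems with commuting matrices and an input set with nonempty
interior. In particular, this settles the case of nonreal eigenvalues left open
in \cite{Tie} for system \eqref{sys}. For that system the criterion is
elementary with at most one nonreal pair, it has no semialgebraic equivalent for
$n\geq4$, and the least horizon is known exactly. Commutativity is essential to
our arguments, and noncommuting systems remain outside their scope.

\section{Appendix}

\begin{IEEEproof}[Proof of Theorem \ref{nonalg}]
For $0<a\leq\frac18$ and $\varepsilon>0$, let
\[
B(a,\varepsilon)=\diag\left(
\begin{bmatrix}1&-\varepsilon\\ \varepsilon&1\end{bmatrix},
\begin{bmatrix}0&-1\\1&-2a\end{bmatrix},2,3,\ldots,n-3\right),
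\]
with no scalar blocks if $n=4$. This matrix satisfies (J). Its eigenvalues in
the open upper half-plane are $1+i\varepsilon$ and $\mu=-a+i\sqrt{1-a^2}$. Since
$\re\mu<0$, the tuple $(1,\mu,2,\ldots,n-3)$ satisfies (D), and hence (C) by
Lemma \ref{dist}. By Remark \ref{open} and Theorem \ref{main}, for each $a$ the
system is nearly controllable for all sufficiently small $\varepsilon>0$.

Next let $\varepsilon\geq2(4/5)^{1/(2a)}$. The function
\[
F(u)=\log\bigl((1+u)^2+\varepsilon^2u^2\bigr)+\frac1a\log(1-2au+u^2)
\]
has the form $c\cdot\gamma$ with $c\neq0$. We claim that $F\geq0$. For
$u\geq\frac12$ both logarithms are nonnegative. For $u\leq-\frac12$,
\[
F(u)\geq\log\frac{\varepsilon^2}{4}+\frac1a\log\frac54\geq0.
\]
For $|u|\leq\frac12$, apply the inequality $\log(1+y)\geq y-y^2$, valid for
$y\geq-\frac12$, to $y=u$ and to $y=u(u-2a)\geq-a^2$. Since
$|u-2a|\leq\frac34$, this gives
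\[
F(u)\geq u^2\Bigl(-2+\frac{1-(u-2a)^2}{a}\Bigr)\geq\frac32u^2.
\]
So (C) fails. Let $\varepsilon^*(a)$ be the supremum of the $\varepsilon>0$ for
which $B(a,\varepsilon)$ gives a nearly controllable system. We have shown that
\begin{equation}
0<\varepsilon^*(a)\leq2(4/5)^{1/(2a)}. \label{flat}
\end{equation}
If the set in the theorem were semialgebraic, then
$y\mapsto1/\varepsilon^*(1/y)$ would be a semialgebraic function on
$[8,\infty)$, by the Tarski--Seidenberg theorem. Every such function is bounded
by a power of $y$ for large $y$ \cite[Section 2.6]{BCR}. This contradicts
\eqref{flat}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the Lower Bounds in Theorem \ref{time}]
Let $N$ be a horizon. By the isomorphism in Lemma \ref{group},
\begin{equation}
\{P(B):P\in\mathcal P_N\}\ \text{ is dense in }\cA. \label{dense}
\end{equation}
If $\lambda_j$ is nonreal, then $|1+u\lambda_j|\geq\theta$ for all real $u$, where
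$\theta=\im\lambda_j/|\lambda_j|\in(0,1]$. Thus $|\pi_j(P(B))|\geq\theta^N$ for
every $P\in\mathcal P_N$, contradicting \eqref{dense}. So the spectrum is real.

Since $n\geq2$, the matrices $X$ for which $L_X$ is close to $1+s^2$ form a
nonempty open subset of $\cA$, and each such $L_X$ has a nonreal zero. By the
uniqueness in \eqref{interp}, none of them equals $P(B)$ with
$P\in\mathcal P_n$. Hence $N\geq n+1$.

It remains to prove $N\geq n+r$ for $r\geq1$. Arrange $0,\nu_1,\ldots,\nu_r$ as
$z_0<\cdots<z_r$, and give these points alternating signs $\epsilon(z_i)$, with
$\epsilon(0)=\sgn\chi(0)$. By interpolation, choose a real polynomial $Q$ of
degree less than $n$ such that
\begin{equation}
\epsilon(\nu_i)Q(\nu_i)\chi''(\nu_i)<0,\qquad i=1,\ldots,r. \label{Qsign}
\end{equation}
By \eqref{dense}, there are polynomials $Q_k\to Q$ of degree less than $n$ and
$P_k\in\mathcal P_N$ with $P_k(B)=Q_k(B)/k$. Since $B$ is cyclic, $\chi$ divides
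$P_k-Q_k/k$. Let $\|P_k\|\geq1$ be the largest modulus of a coefficient of
$P_k$. Along a subsequence, $P_k/\|P_k\|$ converges to a nonzero polynomial $R$
of degree at most $N$. It is divisible by $\chi$, say $R=\chi H$, and
$R(0)\geq0$. In particular, $\epsilon(0)H(0)\geq0$.

A real polynomial $P$ with only real zeros satisfies Laguerre's inequality
$PP''\leq(P')^2$ on $\R$, because $(P'/P)'\leq0$ away from the zeros. As $\nu_i$
is a double zero of $\chi$, we have $P_k(\nu_i)=Q_k(\nu_i)/k$ and
$P_k'(\nu_i)=Q_k'(\nu_i)/k$. Therefore
\[
Q_k(\nu_i)\frac{P_k''(\nu_i)}{\|P_k\|}\leq\frac{Q_k'(\nu_i)^2}{k\|P_k\|}.
\]
In the limit, $Q(\nu_i)\chi''(\nu_i)H(\nu_i)\leq0$, and \eqref{Qsign} gives
$\epsilon(\nu_i)H(\nu_i)\geq0$. Thus $\epsilon(z_i)H(z_i)\geq0$ at all $r+1$
points.

If $\deg H<r$, the $r$th divided difference of $H$ vanishes:
\[
\sum_{i=0}^r\frac{H(z_i)}{\prod_{j\neq i}(z_i-z_j)}=0.
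\]
The denominators alternate in sign, so the terms are all nonnegative or all
nonpositive. Then $H$ vanishes at $r+1$ points, which forces $H=0$ and
contradicts $R\neq0$. Hence $N\geq\deg R\geq n+r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{gauge}]
Here $\mathcal N=\{0\}$ and $\Lambda(I+uB)=\gamma(u)$. For $g\in G=S$, let $l(g)$
be the least positive number of factors $I+uB$ whose product is $g$. Let $T\in G$
be the unique matrix with $T\xi=\eta$. Then $l=l(T)$ and $y=\Lambda(T)$. Applying
$\Lambda$ to a shortest factorization gives $\rho(y)\leq l$. For the upper bound
we need two facts.

First, $l(\cdot)$ is bounded on compact subsets of $G$. Indeed, by Lemma
\ref{access} it is bounded by some $l_0$ on a nonempty open set $O$. For $g\in G$
and $g_0\in O$, it is then at most $l(gg_0^{-1})+l_0$ on the neighborhood
$gg_0^{-1}O$ of $g$.

Second, let $Z$ be the union of the rays from $0$ through $(1,\ldots,1)$ and
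through $-\mathbf e_1,\ldots,-\mathbf e_m$, where the $\mathbf e_j$ are the
standard basis vectors. We have $\gamma(u)=(\log|u|)(1,\ldots,1)+O(1)$ as
$|u|\to\infty$, and $\gamma(u)=(\log|1+u\lambda_j|)\mathbf e_j+O(1)$ as
$u\to-1/\lambda_j$ for $j\leq m$. Elsewhere $\gamma$ is bounded. So the Hausdorff
distance between the curve and $Z$ is less than some finite $\Delta$. Since $Z$
is a union of rays, for every $u$ and every $\theta\in[0,1]$ there is $u'$ with
\begin{equation}
\|\theta\gamma(u)-\gamma(u')\|\leq2\Delta. \label{frac}
\end{equation}

Now write $y=\sum_kt_k\gamma(u_k)$ with $t_k\geq0$ and
$\sum_kt_k\leq\rho(y)+1$. By Carath\'eodory's theorem, $d+1$ terms suffice.
Choose $u_k'$ by \eqref{frac} with $u=u_k$ and
$\theta=t_k-\lfloor t_k\rfloor$, and put
\[
h=\prod_k(I+u_kB)^{\lfloor t_k\rfloor}(I+u_k'B).
\]
Then $l(h)\leq\rho(y)+d+2$ and $\|\Lambda(Th^{-1})\|\leq2(d+1)\Delta$. Thus
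$Th^{-1}$ lies in a compact subset of $G$ that depends only on $B$. By the first
fact, $l(T)\leq l(h)+l(Th^{-1})\leq\rho(y)+\kappa$.
\end{IEEEproof}

\end{document}
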